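# Tight Linear Convergence Rates for Douglas-Rachford Splitting and ADMM on Randomly Oriented Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas-Rachford splitting and the alternating direction method of multipliers (ADMM) converge linearly when one objective term is smooth and strongly convex. The standard rate bounds are attained by quadratic examples in which both functions and the linear operator share one orthonormal basis. We ask what the tight rates are when the bases are independent and random. For all limiting spectra, we find the best rate that any method can reach in high dimension, and we show that a Peaceman-Rachford iteration with two constant step-sizes is optimal at every iteration. For ADMM, the condition numbers of the function and of the operator then add instead of multiply. We give the sharp form of this law and extend it to the standard algorithm.

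## I. Introduction

Douglas-Rachford splitting minimizes a sum $f+g$ of convex functions through their proximal operators [3]. Applied to the dual of $\min f(x)+g(\mathcal Ax)$, it becomes ADMM [4]. Let $f$ be $\sigma$-strongly convex and $\beta$-smooth. In [2], the algorithm with step-size $\gamma$ and relaxation $\alpha$ is shown to have rate at most

$$|1-\alpha|+\alpha\delta,\qquad \delta=\max\left(\tfrac{\gamma\beta-1}{\gamma\beta+1},\tfrac{1-\gamma\sigma}{1+\gamma\sigma}\right).\tag{1}$$

The best value of (1) is $q(\beta/\sigma)$, where $q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. If $\mathcal A$ is surjective with singular values in $[\theta,\zeta]$, the corresponding value for ADMM is $q(\beta\zeta^2/(\sigma\theta^2))$. The number of iterations per digit of accuracy is then of order $\sqrt{\beta/\sigma}\cdot\zeta/\theta$.

In [1], Giselsson studies tightness of these bounds using examples in which $f$, $g$, and $\mathcal A$ are diagonal in a common basis. The ADMM example depends strongly on how the eigenspaces are matched. Pairing $\zeta$ with $\sigma$, as in [2, Section 4.2], makes the dual condition number the product of $\beta/\sigma$ and $\zeta^2/\theta^2$. The opposite pairing, which is the one printed in the arXiv text of [1], makes it their quotient. This leads to our question: what are the tight rates when the eigenspaces are not matched at all?

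Later tightness results cover further operator classes [5], curvature in both functions [6], and unequal step-sizes [7]. They all concern the worst orientation. In [8], GMRES-accelerated ADMM is observed to beat its worst-case rate on random problems, and this is explained under additional spectral assumptions. Average-case optimal gradient methods are derived in [9].

The closest work comes from other fields. Orthogonal and vector approximate message passing [10], [11] can be read as Peaceman-Rachford splitting with step-sizes that make certain traces vanish [12]. Algorithm 2 below is the stationary quadratic case of this iteration. Rates of the form (4) appear in its large-system analysis [13] and in the formula of Haagerup and Larsen for the spectral radius of a product of centered free elements [14]. In statistical estimation, optimality results for message passing are given in [15], [16].

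This paper makes three contributions, all for quadratic problems whose dimension tends to infinity.

1. We show that Algorithm 2 is optimal at every iteration among all methods that query the proximal operator of $g$, including randomized methods with adaptive step-sizes (Theorem 3). Its rate $\rho$ also bounds the limiting spectral radius, even when the spectra have outliers (Theorem 1).
2. We show that for standard Douglas-Rachford splitting, an average over the spectrum replaces the maximum in (1), up to an absolute constant in the gap (Theorem 2).
3. For ADMM we prove the sharp bound
$$\rho^2\le 1-\frac{4}{\Sigma},\qquad \Sigma:=\sqrt{\frac\beta\sigma}+\sqrt{\frac\sigma\beta}+\frac\zeta\theta+\frac\theta\zeta,\tag{2}$$
and determine all cases of equality (Theorem 4). The iteration count is thus of order $\sqrt{\beta/\sigma}+\zeta/\theta$.

## II. Notation

The spectral radius is denoted by $\operatorname{spr}$ and the order on self-adjoint operators by $\preceq$. Scalars are identified with multiples of the identity. The reflected proximal operator is $R_{\gamma f}=2\operatorname{prox}_{\gamma f}-\mathrm{Id}$. On the compact interval $[0,\infty]$ we use the continuous functions

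$$j_\gamma(\lambda)=\frac1{1+\gamma\lambda},\qquad r_\gamma=2j_\gamma-1.$$

A *law* is a probability measure. It is *balanced* on a two-point set if each point has mass $1/2$. A *Haar matrix* is a uniformly distributed real orthogonal matrix. We usually omit the dimension index, and *bounded* means bounded by a constant independent of the dimension.

## III. Preliminaries

This section specifies the problems and algorithms and states two results from random matrix theory.

**Assumption 1.** For each $n$, we minimize $f+g$ on $\mathbf R^n$, where:

1. $f(x)=\frac12\langle x,Hx\rangle-\langle c,x\rangle$ is deterministic, $0<\sigma\preceq H\preceq\beta$, and $c$ is bounded.
2. $g(x)=g_0(U^Tx)$ with $g_0(y)=\frac12\sum_i\lambda_i'y_i^2$ and deterministic $\lambda_i'\in[0,\infty]$. The value $\infty$ denotes the constraint $y_i=0$.
3. $U$ is a Haar matrix, drawn independently for each $n$.
4. The empirical laws of the eigenvalues of $H$ and of the $\lambda_i'$ converge weakly to $\mu$ and $\nu$, respectively. The law $\nu$ is not the unit mass at $0$ or at $\infty$.

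In particular, $g$ may be the indicator function of a random subspace. For continuous $\varphi$ on $[0,\infty]$, we write $\varphi(G)=U\operatorname{diag}(\varphi(\lambda_i'))U^T$. Then $\operatorname{prox}_{\gamma g}=j_\gamma(G)$, and the linear part of $\operatorname{prox}_{\gamma f}$ is $j_\gamma(H)$.

**Definition 1.** For a law $\mu$ on $[0,\infty]$ other than the unit masses at $0$ and $\infty$, and for $\gamma>0$, let

$$p_\mu=\int j_\gamma\,d\mu,\qquad v_\mu=\frac{\int(j_\gamma-p_\mu)^2d\mu}{p_\mu(1-p_\mu)},\qquad F_\mu=\frac{\gamma p_\mu}{1-p_\mu}.$$

These are functions of $\gamma$, and differentiation gives

$$-\gamma p_\mu'=\int j_\gamma(1-j_\gamma)\,d\mu=p_\mu(1-p_\mu)(1-v_\mu),\qquad \frac{d\log F_\mu}{d\log\gamma}=v_\mu.\tag{3}$$

Hence $0\le v_\mu\le1$, and $v_\mu=1$ exactly when $\mu$ is supported on $\{0,\infty\}$.

**Lemma 1.** *If $\mu$ is supported in $[\sigma,\beta]$, then $v_\mu(\gamma)\le q(\beta/\sigma)^2$. For $\sigma<\beta$, equality holds if and only if $\mu$ is balanced on $\{\sigma,\beta\}$ and $\gamma=1/\sqrt{\sigma\beta}$. In that case $p_\mu(\gamma)=1/2$.*

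*Proof.* Let $p=p_\mu(\gamma)$, $o=p/(1-p)$, $o_+=1/(\gamma\sigma)$, and $o_-=1/(\gamma\beta)$. Integrating $(j_\gamma(\sigma)-j_\gamma)(j_\gamma-j_\gamma(\beta))\ge0$ gives

$$v_\mu\le\frac{(j_\gamma(\sigma)-p)(p-j_\gamma(\beta))}{p(1-p)}=\frac{o_++o_--o-o_+o_-/o}{1+o_++o_-+o_+o_-}\le\frac{(\sqrt{o_+}-\sqrt{o_-})^2}{(\sqrt{o_+}+\sqrt{o_-})^2}.$$

The last step applies the arithmetic-geometric mean inequality in the numerator and in the denominator. The right side equals $q(\beta/\sigma)^2$. Equality holds throughout exactly when $\mu$ is supported on $\{\sigma,\beta\}$ and $o^2=o_+o_-=1$. This is the stated case. ∎

**Lemma 2.** *Under Assumption 1, there is a unique pair $\gamma_1,\gamma_2>0$ with $\gamma_2=F_\mu(\gamma_1)$ and $\gamma_1=F_\nu(\gamma_2)$.*

*Proof.* By (3) and Lemma 1, $F_\nu\circ F_\mu$ is a contraction in the variable $\log\gamma$. ∎

For this pair we define

$$p=\frac{\gamma_2}{\gamma_1+\gamma_2},\qquad \rho=\sqrt{v_\mu(\gamma_1)\,v_\nu(\gamma_2)}<1.\tag{4}$$

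The equations in Lemma 2 say that $p_\mu(\gamma_1)=p$ and $p_\nu(\gamma_2)=1-p$.

**Algorithm 1 (Douglas-Rachford splitting).** Iterate
$$z^{k+1}=(1-\alpha)z^k+\alpha R_{\gamma g}R_{\gamma f}z^k.$$

**Algorithm 2 (Peaceman-Rachford splitting with two step-sizes).** Iterate
$$x^k=\operatorname{prox}_{\gamma_1f}(z^k),\qquad w^k=\frac{x^k-pz^k}{1-p},\qquad z^{k+1}=\frac{\operatorname{prox}_{\gamma_2g}(w^k)-(1-p)w^k}{p}.$$

When $p=1/2$, Algorithm 2 is Algorithm 1 with $\alpha=1$. Both iterations are affine, and their *rate* is the spectral radius of the linear part. For Algorithm 2 the linear part is

$$T=M_gM_f,\qquad M_f=\varphi_1(H),\quad M_g=\varphi_2(G),$$

where $\varphi_1=(j_{\gamma_1}-p)/(1-p)$ and $\varphi_2=(j_{\gamma_2}-1+p)/p$. With $N_1=\int\varphi_1^2d\mu$ and $N_2=\int\varphi_2^2d\nu$, we have

$$\int\varphi_1\,d\mu=\int\varphi_2\,d\nu=0,\qquad N_1N_2=\rho^2.\tag{5}$$

**Proposition 1 (Schultz [17]).** *Let $W_n,W_n'$ be independent matrices from the Gaussian orthogonal ensemble, scaled so that their spectral laws tend to the semicircle law on $[-2,2]$. Let $s,s'$ be free elements with that law in a $C^*$-algebra with a faithful trace. Almost surely, $\|Q(W_n,W_n')\|\to\|Q(s,s')\|$ for every noncommutative polynomial $Q$.*

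**Proposition 2 ([18], [19]).** *Let $X_n,Y_n\succeq0$ be bounded deterministic matrices whose spectral laws tend to laws $\mu_1,\mu_2$ with nonzero means. Let $V_n$ be Haar. The spectral law of $X_n^{1/2}V_nY_nV_n^TX_n^{1/2}$ converges almost surely to a law whose $S$-transform near zero is $S_{\mu_1}S_{\mu_2}$. Here*
$$S_\mu(z)=\frac{1+z}{z}\Psi_\mu^{-1}(z),\qquad \Psi_\mu(z)=\int\frac{z\lambda}{1-z\lambda}\,d\mu(\lambda).$$

## IV. Linear convergence rates

We bound all eigenvalues of the iterations by passing to a limit space. Fix a free ultrafilter on the dimensions. Let $\mathcal K$ be the Hilbert space of bounded sequences $\xi_n\in\mathbf C^n$, with the limit inner product and with null sequences identified with zero. A bounded sequence of matrices acts on $\mathcal K$, and we use the same symbol for this operator.

Suppose that eigenvalues of such a sequence converge to $\ell$ along a subsequence. If the ultrafilter contains that subsequence, the unit eigenvectors define an eigenvector in $\mathcal K$ with eigenvalue $\ell$. It therefore suffices to bound eigenvalues in $\mathcal K$, for every ultrafilter.

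The next lemma contains all the randomness needed in this section. It combines a decomposition of words going back to Powers [20] with a quantile coupling as in [21].

**Lemma 3.** *Under Assumption 1, the following holds almost surely for every free ultrafilter. There are operators $\Pi,\Pi'\succeq0$ on $\mathcal K$ with $\Pi+\Pi'=1$ such that, for any finitely many real continuous functions $\phi_i$ on $[0,\infty]$,*

$$\sum_i\phi_i(H)\Pi\phi_i(H)\preceq\|\Gamma_\mu\|,\qquad \sum_i\phi_i(G)\Pi'\phi_i(G)\preceq\|\Gamma_\nu\|.\tag{6}$$

*Here $\Gamma_\mu$ and $\Gamma_\nu$ are the Gram matrices of the $\phi_i$ in $L^2(\mu)$ and $L^2(\nu)$.*

*Proof.* The eigenvector matrices of $W_n$ and $W_n'$ can be taken to be independent Haar matrices. Up to a simultaneous orthogonal conjugation, we may therefore realize the problem as $H=k_n(W_n)$ and $G=k_n'(W_n')$, with nondecreasing $k_n,k_n':\mathbf R\to[0,\infty]$. We work on the almost sure event where Proposition 1 and the semicircle law hold.

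*Step 1: the inequalities for $W$ and $W'$.* Let $s,s'$ act by left multiplication on the $L^2$ space of the algebra they generate. By freeness, this space is the orthogonal sum of the constants and two closed subspaces. These are spanned by the alternating products of centered functions of $s$ and $s'$ that begin with $s$ and with $s'$, respectively.

Let $P$ project onto the constants and the products that begin with $s'$. A centered function of $s$ maps the range of $P$ into its complement. A centered function of $s'$ maps the complement into the range. Writing $\mathbb E$ for the semicircle integral, we get

$$P\psi(s)P=(\mathbb E\psi)P,\qquad (1-P)\psi(s')(1-P)=(\mathbb E\psi)(1-P).$$

Take real continuous $\psi_i$ with Gram matrix $\Gamma=(\mathbb E\psi_i\psi_l)$. The row operator $Z=(\psi_i(s)P)_i$ satisfies $Z^*Z=\Gamma\otimes P$. Hence $\sum_i\psi_i(s)P\psi_i(s)=ZZ^*\preceq\|\Gamma\|$.

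By Proposition 1, the assignment $s\mapsto W$, $s'\mapsto W'$ defines a representation $\pi$ on $\mathcal K$. Arveson's theorem extends $\pi$ to a unital completely positive map $\Phi$ on all bounded operators on the $L^2$ space. The multiplicative domain theorem gives $\Phi(xPy)=\pi(x)\Phi(P)\pi(y)$ for $x,y\in C^*(s,s')$. Both theorems are in [22]. With $\Pi=\Phi(P)$ and $\Pi'=1-\Pi$, we obtain

$$\sum_i\psi_i(W)\Pi\psi_i(W)\preceq\|\Gamma\|,\tag{7}$$

and likewise for $W'$ and $\Pi'$.

*Step 2: from $W$ to $H$.* Let $k$ be a nondecreasing map that carries the semicircle law to $\mu$. Convergence of quantiles gives $k_n(t_n)\to k(t)$ whenever $t_n\to t$ and $t\in(-2,2)$ is a continuity point of $k$.

Given $\epsilon>0$, choose a compact set $C$ of such points with semicircle measure at least $1-\epsilon^2$. Extend $\phi_i\circ k$ from $C$ to a continuous function $\psi_i$ on $\mathbf R$ with $\|\psi_i\|_\infty\le\|\phi_i\|_\infty$. By compactness, there is an open set $O\supset C$ on which $|\phi_i\circ k_n-\psi_i|\le\epsilon$ for all large $n$.

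Let $\chi:\mathbf R\to[0,1]$ be continuous, zero on $C$, and one outside $O$. By (7), $\|\chi(W)\Pi^{1/2}\|\le\epsilon$. Inserting $1=(1-\chi(W))+\chi(W)$ gives

$$\|(\phi_i(H)-\psi_i(W))\Pi^{1/2}\|\le(1+2\|\phi_i\|_\infty)\epsilon.$$

Moreover, $\Gamma\to\Gamma_\mu$ as $\epsilon\to0$. Thus (7) implies the first inequality in (6). The same argument with $k_n'$ gives the second. ∎

**Theorem 1.** *Under Assumption 1, the rate of Algorithm 2 satisfies $\limsup_n\operatorname{spr}(T)\le\rho$ almost surely.*

*Proof.* By (5), the functions $\sqrt{N_1}$ and $\varphi_1$ have Gram matrix $N_1I$ in $L^2(\mu)$. So (6) gives $M_f\Pi M_f\preceq N_1\Pi'$, and similarly $M_g\Pi'M_g\preceq N_2\Pi$. On $\mathcal K$ it follows that

$$T\Pi T^*\preceq\rho^2\Pi,\qquad T^*\Pi'T\preceq\rho^2\Pi'.$$

Therefore $\|T^k\Pi\|\le\rho^k$ and $\|\Pi'T^k\|\le\rho^k$, and

$$\|T^{2k}\|=\|T^k(\Pi+\Pi')T^k\|\le2\rho^k\|T^k\|.$$

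Taking $k$th roots and letting $k\to\infty$ shows that $T$ has spectral radius at most $\rho$ on $\mathcal K$. ∎

Algorithm 1 has only one step-size, so in general its two factors cannot both be centered. It turns out to be enough that their means cancel:

$$\int r_\gamma\,d\mu+\int r_\gamma\,d\nu=0.\tag{8}$$

The left side decreases strictly from a positive to a negative limit as $\gamma$ runs through $(0,\infty)$. Hence (8) has a unique solution.

**Theorem 2.** *Let Assumption 1 hold, let $\gamma$ solve (8), and let $0<\alpha\le17/18$. Put*
$$e_f=\int(1-r_\gamma^2)\,d\mu,\qquad e_g=\int(1-r_\gamma^2)\,d\nu.$$
*Almost surely, the upper limit of the rate of Algorithm 1 is at most*
$$1-\frac{\alpha}{17}(e_f+e_g).$$

*Proof.* Write $j=j_\gamma$, $J=j(H)$, $R=r_\gamma(H)$, $R'=r_\gamma(G)$, $p_0=p_\mu(\gamma)$, and $\bar r=2p_0-1$. The function $\phi=\sqrt{j/(3-2j)}$ satisfies

$$\int\phi^2d\mu=p_0-\int\frac{2j(1-j)}{3-2j}\,d\mu\le p_0-\frac{e_f}6.$$

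Apply (6) to $\phi$ and multiply on both sides by $(J(3-2J))^{1/2}$. Then do the same with $1-j$ in place of $j$. This yields

$$J\Pi J\preceq\left(p_0-\tfrac{e_f}6\right)\big(J+2J(1-J)\big),$$
$$(1-J)\Pi(1-J)\preceq\left(1-p_0-\tfrac{e_f}6\right)\big(1-J+2J(1-J)\big).$$

Add these inequalities, multiply by two, and drop the negative term $-\frac43e_fJ(1-J)$. Repeating the argument for $G$ and using (8), we get

$$\Pi+R\Pi R\preceq2-\tfrac{e_f}3+\bar rR-R^2,\qquad \Pi'+R'\Pi'R'\preceq2-\tfrac{e_g}3-\bar rR'-R'^2.\tag{9}$$

Let $R'R\xi=\ell\xi$ in $\mathcal K$ with $\|\xi\|=1$. Put $\eta=R\xi$ and $\vartheta=\langle\xi,\eta\rangle\in[-1,1]$. Then $|\ell|\le\|\eta\|\le1$. The number $\langle R'\eta,\eta\rangle=\ell\vartheta$ is real, so $\vartheta=0$ unless $\ell$ is real.

Evaluate the first inequality in (9) at $\xi$ and the second at $\eta$. Since $\Pi+\Pi'=1$, the left sides add up to at least $|\ell|^2+\|\eta\|^2$. Therefore

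$$\tfrac13\left(e_f+e_g\|\eta\|^2\right)\le2(1-|\ell|^2)+\bar r(1-\ell)\vartheta.$$

If $\ell\notin[-1,0)$, the right side is at most $5(1-|\ell|)$. Also, $e_g\|\eta\|^2\ge e_g-2(1-|\ell|)$. Every eigenvalue thus lies in $[-1,0)$ or satisfies

$$|\ell|\le1-\frac{e_f+e_g}{17}.$$

In the second case, $|1-\alpha+\alpha\ell|$ obeys the claimed bound by the triangle inequality. In the first case, it is at most $\max(1-\alpha,2\alpha-1)\le1-2\alpha/17$. This suffices because $e_f+e_g\le2$. ∎

**Remark 1.** If $g$ is the indicator function of a subspace, then (8) is solved by $\gamma_1$, and (3) gives $e_f=4p(1-p)(1-\rho^2)$. The standard algorithm then has a gap of order at least $1-\rho$. The constant depends only on $\alpha$ and the relative dimension of the subspace.

## V. Tightness of rate bounds

We now show that no method improves on $\rho$, and we maximize $\rho$ over all admissible spectra.

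### A. Primal Douglas-Rachford splitting

A *$k$-call method* knows $f$ and $g_0$. It learns about $U$ only through $k$ evaluations of $\operatorname{prox}_{\gamma g}$. The points and step-sizes may be chosen adaptively and at random. The output is any measurable function of the answers and the random choices. This includes step-size schedules, momentum, and Krylov or Anderson acceleration.

**Theorem 3.** *Let Assumption 1 hold, let $\bar x$ minimize $f+g$, and run Algorithm 2 from $z^0=0$. For every fixed $k$,*

$$\|x^k-\bar x\|=\rho^k\|x^0-\bar x\|+o(1).$$

*The output $\hat x$ of any $k$-call method satisfies*

$$\|\hat x-\bar x\|\ge\|x^k-\bar x\|-o(1).$$

*The error terms tend to zero in probability as $n\to\infty$. If $\rho>0$, then $\|x^0-\bar x\|\ge c_0\|c\|-o(1)$ for a constant $c_0>0$.*

The iterate $x^k$ is itself the output of a $k$-call method. The proof uses the conditioning technique for Haar matrices, as in [11].

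*Proof.* Write $M_g=UM_0U^T$ with $M_0$ diagonal. The increments $d_i=z^{i+1}-z^i$ are generated by

$$a_0=w^0,\qquad b_i=M_0U^Ta_i,\qquad d_i=Ub_i,\qquad a_{i+1}=M_fd_i.$$

*Step 1: revealing $U$.* Condition on the random choices of the competing method, and run it alongside Algorithm 2. A call to $\operatorname{prox}_{\gamma g}$ applies $U^T$, then a known map, and then $U$. In round $i=0,1,\dots$, we first reveal $U^T$ on $a_i$ and, if $i<k$, on the competitor's next query point. We then reveal $U$ on $b_i$ and, if $i<k$, on the competitor's intermediate vector.

Call a quantity *known* if it is determined by what has been revealed. At each stage, $U^T$ is known on a subspace $X$ of bounded dimension, with image $Y$. Every query is known before it is answered. By invariance of Haar measure, the restriction $U^T:X^\perp\to Y^\perp$ is therefore conditionally a uniformly random isometry.

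*Step 2: one half-round.* Let $P_X$ be the orthogonal projection onto $X$. Suppose that $P_Xa_i=o(1)$ at the start of round $i$. This holds for $i=0$, since then $X=\{0\}$.

The first half-round adds at most two orthonormal vectors to $X$. Their images $h_l$ form a uniformly random orthonormal family in $Y^\perp$. For every known bounded vector $y$ and known bounded symmetric matrix $M$,

$$\langle h_l,y\rangle=o(1),\qquad \langle h_l,Mh_{l'}\rangle=\mathbf 1_{l=l'}\frac{\operatorname{tr}M}{n}+o(1),\tag{10}$$

because the errors have conditional second moments $O(1/n)$.

Up to $o(1)$, the vector $h=U^Ta_i$ is a known linear combination of the $h_l$. Hence

$$\langle h,y\rangle=o(1),\qquad \|Mh\|^2=\frac{\operatorname{tr}M^2}{n}\|h\|^2+o(1).\tag{11}$$

By (5), $\operatorname{tr}M_0/n\to0$. So (10) shows that $b_i=M_0h$ is asymptotically orthogonal to each $h_l$. It is also asymptotically orthogonal to $Y$, since $\langle b_i,y\rangle=\langle h,M_0y\rangle$. Its projection onto the enlarged space $Y$ is therefore $o(1)$.

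The same argument now applies to the second half-round, with $U$, $b_i$, and $M_f$ in place of $U^T$, $a_i$, and $M_0$. It gives (11) for $h=d_i$, and it gives $P_Xa_{i+1}=o(1)$ for the enlarged $X$. This closes the induction.

By (5) and (11), $\|d_i\|=\rho^i\|d_0\|+o(1)$. With $J=j_{\gamma_1}(H)$, the increments $\Delta_i=x^{i+1}-x^i=Jd_i$ then satisfy

$$\|\Delta_i\|=\rho^i\|\Delta_0\|+o(1),\qquad \langle\Delta_i,y\rangle=o(1)\tag{12}$$

for every bounded $y$ known before round $i$. In particular, they are asymptotically pairwise orthogonal.

*Step 3: passing to the solution.* We show that $(1-T)^{-1}$ is bounded, whatever $U$ is. For any $z$, put

$$x=Jz,\quad u=Hx,\quad y=j_{\gamma_2}(G)M_fz,\quad u'=(M_fz-y)/\gamma_2,\quad e=z-Tz.$$

Then $z=x+\gamma_1u$, $M_fz=x-\gamma_2u=y+\gamma_2u'$, and $Tz=y-\gamma_1u'$. Consequently,

$$x-y=pe,\qquad u+u'=\frac{e}{\gamma_1+\gamma_2}.$$

Since $\langle y,u'\rangle\ge0$, we obtain

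$$\sigma\|x\|^2\le\langle x,u\rangle\le\left(\frac1{\gamma_1+\gamma_2}+p\beta\right)\|x\|\|e\|.$$

This bounds $\|z\|$ by a constant times $\|e\|$. The same identities for the affine iteration show that its unique fixed-point $\bar z$ satisfies $\operatorname{prox}_{\gamma_1f}(\bar z)=\bar x$.

Since $\bar z-z^N=(1-T)^{-1}d_N$, we have $\|x^N-\bar x\|\le C\rho^N+o(1)$ with $C$ independent of $N$. Apply (12) for $k\le i<N$, let $n\to\infty$, and then let $N\to\infty$. This gives

$$\|x^k-\bar x\|^2=\frac{\rho^{2k}\|\Delta_0\|^2}{1-\rho^2}+o(1),\qquad \langle x^k-\bar x,y\rangle=o(1)$$

for every bounded $y$ known before round $k$. The first claim follows.

For the second claim, take $y$ to be a unit vector along $\hat x-x^k$. It is known before round $k$, and

$$\|\hat x-\bar x\|^2\ge\|x^k-\bar x\|^2-\langle x^k-\bar x,y\rangle^2.$$

Finally, $\|d_0\|^2=N_2\|w^0\|^2+o(1)$ and $w^0=\gamma_1Jc/(1-p)$. Since $J^{-1}$ is bounded, the last claim follows. ∎

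**Remark 2.** Theorem 3 lets $n\to\infty$ before $k\to\infty$, and this is the sense in which we call $\rho$ optimal and the bounds below sharp. For the opposite order of limits we prove only the upper bound of Theorem 1.

**Corollary 1.** *We have $\rho\le q(\beta/\sigma)$. For $\sigma<\beta$, equality holds if and only if $\mu$ is balanced on $\{\sigma,\beta\}$ and $\nu$ is balanced on $\{0,\infty\}$.*

*Proof.* The bound follows from Lemma 1 and $v_\nu\le1$. Equality forces $\mu$ to be balanced, $p=1/2$, and $v_\nu=1$. Then $\nu$ is supported on $\{0,\infty\}$ and $\nu\{0\}=1-p=1/2$. Conversely, for these laws $\gamma_1=\gamma_2=1/\sqrt{\sigma\beta}$, and equality holds in Lemma 1. ∎

Thus the two-eigenvalue function of [1], with equal multiplicities, is the only extremal one in the limit. Other spectra can be far easier. For instance, let $\log\lambda$ be uniform on $[\log\sigma,\log\beta]$ under $\mu$, and keep $\nu$ balanced. Then $p=1/2$, and (3) gives $1-\rho^2=4q(\beta/\sigma)/\log(\beta/\sigma)$.

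For relaxed iterations, a dimension count decides whether (1) survives a random rotation, apart from a borderline case. Call $(\lambda,\lambda')\in\{\sigma,\beta\}\times\{0,\infty\}$ *extremal* if $|1-\alpha+\alpha r_\gamma(\lambda)r_\gamma(\lambda')|$ equals (1).

**Proposition 3.** *Let Assumption 1 hold with $\sigma<\beta$, and let $\gamma,\alpha>0$ with $\alpha\ne1$. If the multiplicities of some extremal pair add up to more than $n$, the rate of Algorithm 1 equals (1) for every $U$. If $\mu\{\lambda\}+\nu\{\lambda'\}<1$ for every extremal pair, the upper limit of the rate is almost surely smaller than (1).*

*Proof.* In the first case, the two eigenspaces intersect, and a common eigenvector attains (1).

In the second case, suppose that the upper limit equals (1). With $R=r_\gamma(H)$ and $R'=r_\gamma(G)$, there is a unit vector $\xi\in\mathcal K$ with $R'R\xi=\varsigma\delta\xi$, where $\varsigma=\operatorname{sign}(1-\alpha)$. Since $\|R\|\le\delta$ and $\|R'\|\le1$, this forces $R^2\xi=\delta^2\xi$ and $R'^2R\xi=R\xi$.

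Choose $\varepsilon=\pm1$ so that $\eta=\delta\xi+\varepsilon R\xi\ne0$. Then $R\eta=\varepsilon\delta\eta$ and $R'\eta=\varepsilon\varsigma\eta$. So $\eta$ is a common eigenvector belonging to an extremal pair $(\lambda,\lambda')$. Apply (6) to continuous functions that decrease to $\mathbf 1_{\{\lambda\}}$ and $\mathbf 1_{\{\lambda'\}}$. This gives

$$\|\eta\|^2=\langle\Pi\eta,\eta\rangle+\langle\Pi'\eta,\eta\rangle\le(\mu\{\lambda\}+\nu\{\lambda'\})\|\eta\|^2,$$

which is a contradiction. ∎

### B. Dual Douglas-Rachford splitting (ADMM)

We turn to $\min f(x)+g(\mathcal Ax)$, where the operator also has its own basis.

**Assumption 2.** The problems are indexed by $m$, with $n\ge m$ and $m/n\to\tau\in(0,1]$.

1. The functions $f$ on $\mathbf R^n$ and $g$ on $\mathbf R^m$ are as in Assumption 1.
2. $\mathcal A=\mathcal A_0V$, where $V$ is an $n\times n$ Haar matrix independent of $U$.
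3. The deterministic $m\times n$ matrix $\mathcal A_0$ satisfies $0<\theta^2\preceq\mathcal A_0\mathcal A_0^T\preceq\zeta^2$, and the spectral law of $\mathcal A_0\mathcal A_0^T$ tends to $\omega$.

The dual problem is to minimize $d+g^*$ with $d=f^*\circ(-\mathcal A^T)$. The function $d$ is quadratic, with Hessian $D=\mathcal AH^{-1}\mathcal A^T$ and a bounded linear term. The function $g^*$ has the same form as $g$, with curvatures $1/\lambda_i'$. We write $\check\mu$ and $\check\nu$ for the images of $\mu$ and $\nu$ under $\lambda\mapsto1/\lambda$.

For any law $\mu$ with compact support in $(0,\infty)$, the map $\gamma\mapsto t=1-p_\mu(\gamma)$ is an analytic diffeomorphism onto $(0,1)$. Define

$$K_\mu(t)=\frac{v_\mu(\gamma)}{1-v_\mu(\gamma)}.$$

This is the quantity that adds.

**Theorem 4.** *Let Assumption 2 hold. For almost every sequence of matrices $V$, the dual problem satisfies Assumption 1 with limiting laws $\hat\mu$ and $\check\nu$, where*

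$$K_{\hat\mu}(t)=K_\omega(t)+\frac{1-t}{1-\tau t}K_{\check\mu}(\tau t),\qquad 0<t<1.\tag{13}$$

*Its optimal rate $\rho$ satisfies (2). For $\sigma<\beta$ and $\theta<\zeta$, equality holds in (2) if and only if $\tau=1$ and $\mu$, $\omega$, $\nu$ are balanced on $\{\sigma,\beta\}$, $\{\theta^2,\zeta^2\}$, $\{0,\infty\}$, respectively. In that case Algorithm 2 is Algorithm 1 with $\alpha=1$ and $\gamma=\sqrt{\sigma\beta}/(\theta\zeta)$.*

*Proof.* The spectrum of $D$ lies in $[\theta^2/\beta,\zeta^2/\sigma]$. Padded with $n-m$ zeros, it is the spectrum of $X^{1/2}VH^{-1}V^TX^{1/2}$, where $X=\mathcal A_0^T\mathcal A_0$. By Proposition 2, its law converges almost surely to some $\hat\mu$. Since $U$ is independent of $V$, Assumption 1 holds conditionally on $V$.

For a law with compact support in $(0,\infty)$, we have $\Psi(-\gamma)=-t$ and hence $S(-t)=F(\gamma)$. By (3), $dt/d\log\gamma=t(1-t)(1-v)$. Therefore

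$$K(t)=t(1-t)\frac{d}{dt}\log S(-t).\tag{14}$$

Padding such a law with mass $1-\tau$ at zero multiplies $\Psi$ by $\tau$. The $S$-transform of the padded law at $-\tau t$ is thus $\frac{1-\tau t}{\tau(1-t)}S(-t)$. This factor occurs for both $\hat\mu$ and $\omega$, so it cancels in Proposition 2:

$$S_{\hat\mu}(-t)=S_\omega(-t)\,S_{\check\mu}(-\tau t).\tag{15}$$

The identity holds for small $t>0$, and by analyticity on all of $(0,1)$. Applying (14) gives (13).

By Lemma 1, a law supported in an interval with endpoint ratio $\kappa$ satisfies

$$K\le\frac{q(\kappa)^2}{1-q(\kappa)^2}=\frac{\sqrt\kappa+1/\sqrt\kappa-2}{4}.$$

Together with (13), this shows that

$$\frac1{1-v_{\hat\mu}(\gamma)}=1+K_{\hat\mu}(t)\le\frac\Sigma4\qquad\text{for every }\gamma>0.\tag{16}$$

Since $\rho^2=v_{\hat\mu}(\gamma_1)v_{\check\nu}(\gamma_2)\le v_{\hat\mu}(\gamma_1)$, we obtain (2).

Equality in (2) requires $v_{\check\nu}(\gamma_2)=1$ and that both terms in (13) attain their bounds at $t=1-p$. By Lemma 1, the first term forces $t=1/2$ and $\omega$ balanced. The second forces $\tau=1$ and $\mu$ balanced. As in Corollary 1, $\nu$ is then balanced on $\{0,\infty\}$.

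Conversely, for these laws we have $p=1/2$, and every inequality above is an equality. By (15), $\gamma_1=\gamma_2=S_{\hat\mu}(-1/2)=\sqrt{\sigma\beta}/(\theta\zeta)$. ∎

The additive dependence carries over to the standard algorithm, including classical ADMM, for which $\alpha=1/2$.

**Corollary 2.** *Let Assumption 2 hold. Apply Algorithm 1 to the dual problem with $0<\alpha\le17/18$ and with $\gamma$ solving (8) for $\hat\mu$ and $\check\nu$. Put $p_0=p_{\hat\mu}(\gamma)$. Almost surely, the upper limit of the rate is at most*

$$1-\frac{16\,\alpha\,p_0(1-p_0)}{17\,\Sigma}.$$

*If $g$ is the indicator function of a subspace, then $p_0$ is the limiting relative dimension of that subspace.*

*Proof.* By (3) and (16), $\int(1-r_\gamma^2)\,d\hat\mu\ge16p_0(1-p_0)/\Sigma$. The bound now follows from Theorem 2. For a subspace, $p_{\check\nu}=1-\nu\{0\}$ for all $\gamma$, so (8) gives $p_0=\nu\{0\}$. ∎

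**Remark 3.** Take $\beta/\sigma=10^4$ and $\zeta/\theta=100$. The optimized bound of [1], [2] is about $0.9998$. The bound (2) is about $0.9900$, which corresponds to fifty times fewer iterations. The extremal problems for the two bounds use the same eigenvalues for $f$ and $\mathcal A$, and the same algorithm parameters.

## VI. Conclusion

We have determined the optimal linear rate for quadratic splitting problems in high dimension when the bases are independent and uniformly random. Peaceman-Rachford splitting with two constant step-sizes attains it at every iteration. The optimized primal bound of [1], [2] remains tight for exactly one pair of limiting spectra. The optimized ADMM bound is replaced by the sharp bound (2), in which the contributions of $f$ and $\mathcal A$ add.
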